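# On the aging classes between DFR and strong DFR, and their preservation by shock models with completely monotone arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Call a lifetime with tail $\bar F$ *DFR of order $r$* if the kernel $\bar F(x+y)$ is totally positive of order $r$. Order two is the decreasing failure rate property, and infinite order is the strong DFR (SDFR) property of having a completely monotone tail. We prove, for every $r$, that a random sum of i.i.d. lifetimes is DFR of order $r$ if either the count or the summand has this property and the other is SDFR. It follows that the Poisson process is the least favorable of all renewal processes with SDFR interarrival times: if the Poisson shock model is DFR of order $r$, so is the shock model driven by any of them. It also follows that Hankel total positivity of each order survives composition, on either side, with the generating series of a Stieltjes moment sequence. The case in which neither factor is SDFR is not treated.

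## 1. The Problem

Roychoudhury and Bhattacharjee [9] studied when the Poisson shock model of Esary et al. [4] has a *strongly decreasing failure rate* (SDFR) in the sense of Bhattacharjee [2], that is, a completely monotone tail. This happens exactly when the number $J$ of shocks to failure has a probability generating function (p.g.f.) of the form

$$(1.1)\qquad \phi(z)=\int_0^\infty\frac{yz}{1-z+yz}\,\boldsymbol Q(dy).$$

They also found that such a $J$ need not be SDFR itself. One would like to know how much of this depends on the arrivals being Poisson, and how much on the aging property being so strong.

The second point has a natural formulation. A tail $\bar F$ is DFR when the kernel $\bar F(x+y)$ is totally positive of order two, and SDFR when it is totally positive of all orders. Between them lie the classes

$$\mathrm{DFR}=\mathrm{DFR}_2\supset\mathrm{DFR}_3\supset\cdots\supset\mathrm{DFR}_\infty=\mathrm{SDFR}.$$

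Let shocks arrive with i.i.d. interarrival times $X_1,X_2,\dots$, independent of $J\ge1$. The lifetime of the device is

$$(1.2)\qquad T=X_1+\cdots+X_J .$$

Our question is: for a given $r$, when is $T$ in $\mathrm{DFR}_r$?

Three cases are classical.

- *Poisson arrivals.* With $\bar P_k=P(J>k)$ and Poisson probabilities $\pi_i(x)$, we have $P(T>x+y)=\sum_{i,j}\bar P_{i+j}\pi_i(x)\pi_j(y)$. The composition formula of Karlin [6] passes every order from $J$ to $T$. The DFR case is in [4].
- *Infinite order.* Geometric compounding preserves SDFR (Keilson [8]). More generally, complete Bernstein functions are closed under composition (Schilling et al. [10]).
- *Order two with a geometric count.* This is the theorem of Shanthikumar [11]. Yu [14] gave a short proof by the method of de Bruijn and Erdős [3].

Badía and Sangüesa [1] treat the opposite operation, counting the arrivals before a DFR time, at order two. Zhu [15] has a composition theorem for a class of exponential generating functions, at infinite order.

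The Poisson factorization is unavailable for other renewal processes. The function theory behind the second case does not distinguish the finite orders. We know of no earlier result on (1.2) for $3\le r<\infty$ outside the memoryless case.

The next section shows that, for every $r$, the lifetime $T$ is $\mathrm{DFR}_r$ in each of the following situations.

1. $J$ is SDFR and $X_1$ is $\mathrm{DFR}_r$ (Theorem 2.1).
2. $J$ is $\mathrm{DFR}_r$ and $X_1$ is SDFR (Theorem 2.2, the main result).
3. $X_1$ is SDFR and the Poisson shock model with count $J$ is $\mathrm{DFR}_r$, whether or not $J$ is (Theorem 2.4).

The family (1.1) is thus the last of a sequence of families of counts, one for each order. For each of them the Poisson model decides the outcome for all SDFR arrivals at once.

## 2. Motivation and main results

A kernel is $\mathrm{TP}_r$ if all its minors of order at most $r$ are nonnegative, rows and columns being taken in increasing order. Throughout, $r\ge2$, and $d=r-1$ when $r$ is finite.

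**Definition 2.1.** (i) A positive random variable with tail $\bar F$ is $\mathrm{DFR}_r$ if $\bar F(x+y)$, $x,y\ge0$, is $\mathrm{TP}_r$.

(ii) A positive integer valued random variable $J$ is *discrete* $\mathrm{DFR}_r$ if $P(J>i+j)$, $i,j=0,1,\dots$, is $\mathrm{TP}_r$.

By the classical moment theorems (Widder [13]), these properties hold for all $r$ exactly for mixtures of exponential, respectively geometric, laws. These are the SDFR laws. It therefore suffices to prove the preservation results for finite $r$.

For a sequence $c=(c_n)_{n\ge0}$ and a polynomial $q=\sum q_ix^i$, write $c[q]=\sum q_ic_i$. The matrix $(c_{n+i+j})_{0\le i,j<k}$ is the *$n$th window of order $k$*.

**Lemma 2.1.** *(i) $(c_{i+j})$ is $\mathrm{TP}_r$ iff $c[x^n\Pi^2]\ge0$ for all $n\ge0$ and all real polynomials $\Pi$ of degree at most $d$.*

*(ii) If this holds and $c$ is bounded, then $c[x^nq]\ge0$ for every $q$ of degree at most $2d$ that is nonnegative on $[0,1]$.*

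*(iii) If $T$ is $\mathrm{DFR}_r$, then $\lceil T/\delta\rceil$ is discrete $\mathrm{DFR}_r$ for every $\delta>0$. A positive limit in distribution of $\mathrm{DFR}_r$ variables is $\mathrm{DFR}_r$. So is a positive limit of variables $\delta J_\delta$, where $\delta\to0$ and $J_\delta$ is discrete $\mathrm{DFR}_r$.*

*Proof.* (i) Under $\mathrm{TP}_r$ the windows of order $r$ have nonnegative principal minors, so they are positive semidefinite. Conversely, adding $\varepsilon/(n+1)$ to $c_n$ makes these windows positive definite. All minors of order at most $r$ with consecutive rows and columns are then positive. By Fekete's criterion [6], so are all minors of order at most $r$. Let $\varepsilon\to0$.

(ii) By the Markov–Lukács theorem (Szegő [12]), $q=\Pi^2+x(1-x)\Omega^2$ with $\deg\Pi\le d$ and $\deg\Omega\le d-1$. The sequence $c[x^n\Omega^2]$ is nonnegative and bounded. It is log-convex, since $c[x^n(x-t)^2\Omega^2]\ge0$ for all real $t$. Hence it is nonincreasing, which gives the claim.

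(iii) The first assertion is immediate. For the others, pass to the limit in a minor whose entries are taken at continuity points of the limiting tail, using lattice approximations to the arguments when necessary. Right continuity gives the remaining minors. $\square$

By (iii), a result on (1.2) for discrete summands implies its continuous version: replace each $X_i$ by $\delta\lceil X_i/\delta\rceil$ and let $\delta\to0$.

We begin with an SDFR count. The identity (2.2) below is a higher order form of the one used in [3] and [14].

**Theorem 2.1.** *If $J$ is discrete SDFR and $X_1$ is $\mathrm{DFR}_r$, then $T$ is $\mathrm{DFR}_r$. If $X_1$ is instead discrete $\mathrm{DFR}_r$, so is $T$.*

*Proof.* Take $X_1$ discrete. The condition in Lemma 2.1(i) is linear, so we may take $J$ geometric with parameter $p\in(0,1]$. Put $u_n=P(X_1>n)$ and $v_n=P(T>n)$. Replacing $u_n$ by $(1-\varepsilon)u_n+\varepsilon/(n+1)$, we may assume that the windows of $u$ of order $d+1$ are positive definite.

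We show that the same holds for $v$, by induction on $d$ and then on the index $n$ of the window. For $d=0$ it holds because $v_n\ge u_n>0$.

Let $d\ge1$. For $c=u,v$, let $\Pi_c$ be the monic polynomial of degree $d$ with $c[x^i\Pi_c]=0$ for $n\le i<n+d$. Put $\Delta_c=c[x^n\Pi_c^2]$. Then $\Delta_u>0$, and we must show that $\Delta_v>0$.

The zeros of $\Pi_c$ are the eigenvalues of the $(n+1)$st window of order $d$ relative to the $n$th. They are therefore positive. For $c=u$ they are at most one, by Lemma 2.1(ii). Set $\alpha_i=u[x^i\Pi_u]$ and $\gamma_i=v[x^i\Pi_v]$. We claim that

$$(2.1)\qquad (-1)^d(\alpha_i-\alpha_{i+1})\ge0,\qquad(-1)^d\gamma_i\ge0,\qquad 0\le i<n.$$

Let $z_1,\dots,z_d$ be the zeros of $\Pi_c$, and put $e_i^{(l)}=(-1)^dc\big[x^i\Pi_c\prod_{j\le l}(z_j-x)\big]$. Then $e_i^{(d)}=c[x^i\Pi_c^2]\ge0$ for $i<n$, and $e_n^{(l)}=0$ for $l<d$. Moreover

$$z_le_i^{(l-1)}=e_{i+1}^{(l-1)}+e_i^{(l)}.$$

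Downward induction on $l$ and $i$ shows that $e_i^{(l)}\ge0$ for $i<n$. If $z_1\le1$, it also gives $e_i^{(0)}\ge e_{i+1}^{(0)}$. This proves (2.1).

The series $\hat u=\sum u_ix^{-i-1}$ and $\hat v=\sum v_ix^{-i-1}$ satisfy

$$p\hat v+(1-p)(x-1)\hat u\hat v=\hat u.$$

Multiply by $x^n\Pi_u\Pi_v$ and take the coefficient of $x^{-1}$. The polynomial parts of $\Pi_u\hat u$ and $\Pi_v\hat v$ are monic of degree $d-1$, so orthogonality gives

$$p\Delta_v+(1-p)\Big(\Delta_v+\Delta_u+\sum_{i+j=n}\alpha_i\gamma_j-\sum_{i+j=n-1}\alpha_i\gamma_j\Big)=\Delta_u.$$

Since $\gamma_n=0$, this reads

$$(2.2)\qquad \Delta_v=p\Delta_u+(1-p)\sum_{i=0}^{n-1}(\alpha_i-\alpha_{i+1})\gamma_{n-1-i},$$

which is positive by (2.1). $\square$

Can the roles of count and summand be exchanged? The mixture argument is then of no use, because the law of $T$ is not linear in that of $X_1$. We shall prove a stronger inequality, in which the polynomials of Lemma 2.1(i) are replaced by rational functions with constrained zeros. This needs three lemmas. Their use of quadrature and sign changes is in the spirit of the Markov–Krein theory (Karlin and Studden [7]).

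Fix $M\ge1$ and bounds $\infty\ge\beta_1\ge\cdots\ge\beta_M$, where $\beta_M$ is finite and the finite bounds are distinct. Let $\mathcal V$ be the set of nonzero real polynomials of degree at most $M$ whose zeros are all real and whose $i$th largest zero is at most $\beta_i$, for each $i$.

The set $\mathcal V\cup\{0\}$ is closed. A polynomial stays in $\mathcal V$ if we delete a zero or move one to the left. If its degree is less than $M$, we may also add a zero at or below $\beta_M$.

Call a linear functional $\Lambda$ *admissible* if $\Lambda(V^2)\ge0$ for all $V\in\mathcal V$. Let $R\in\mathcal V$ be monic of degree $M$, with simple zeros, and put $R_\xi=R/(x-\xi)$ for each zero $\xi$. Call the $i$th largest zero *pinned* if it equals $\beta_i$. A *contact rule at $R$* is a functional

$$(2.3)\qquad \Gamma(\varphi)=\sum_{R(\xi)=0}\Big\{a_\xi\,(\varphi/R_\xi^2)(\xi)+b_\xi\,(\varphi/R_\xi^2)'(\xi)\Big\},$$

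where $a_\xi>0$, $b_\xi\ge0$, and $b_\xi=0$ unless $\xi$ is pinned. It is defined for any $\varphi$ that is smooth near the zeros of $R$.

**Lemma 2.2.** *Let $\Lambda$ be admissible, with $\Lambda(V^2)>0$ for all $V\in\mathcal V$ of degree less than $M$. Suppose $\Lambda(R^2)=0$ for a monic $R\in\mathcal V$. Then $R$ has $M$ simple zeros. On polynomials of degree at most $2M$, $\Lambda$ is a contact rule at $R$, with $b_\xi=\Lambda(RR_\xi)$.*

*Proof.* Clearly $\deg R=M$. Suppose $\xi$ is a multiple zero, occupying positions $i,\dots,i'$ with $i<i'$. Then $\xi<\beta_i$. Hence $R-\varepsilon R/(x-\xi)^2\in\mathcal V$ for small $\varepsilon>0$, since this replaces two copies of $\xi$ by $\xi\pm\sqrt\varepsilon$. Squaring and letting $\varepsilon\to0$ gives $\Lambda(R_\xi^2)\le0$, contrary to hypothesis.

So the zeros are simple. Put $a_\xi=\Lambda(R_\xi^2)>0$ and $b_\xi=\Lambda(RR_\xi)$. As $R+\varepsilon R_\xi\in\mathcal V$, we have $b_\xi\ge0$. If $\xi$ is not pinned, then $R-\varepsilon R_\xi\in\mathcal V$ as well, and $b_\xi=0$. The partial fraction expansion of $\varphi/R^2$ now gives (2.3). $\square$

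**Lemma 2.3.** *Contact rules at two different polynomials cannot agree on all polynomials of degree at most $2M$.*

*Proof.* Suppose that rules at $R$ and $V$ agree. Let $C$ be the monic greatest common divisor of $R$ and $V$, of degree $M-n$ with $n\ge1$. List the zeros that are not shared as $x_1>\cdots>x_{2n}$. Put $\epsilon_i=1$ for a zero of $R$ and $\epsilon_i=-1$ for a zero of $V$. Let $S_i=\epsilon_1+\cdots+\epsilon_i$, so that $S_0=S_{2n}=0$.

Applying the two rules to $C^2\varphi$ gives

$$(2.4)\qquad \sum_{i=1}^{2n}\epsilon_i\{A_i\varphi(x_i)+B_i\varphi'(x_i)\}=0\qquad(\deg\varphi\le2n),$$

where $B_i\ge0$, and $A_i>0$ whenever $B_i=0$.

If $B_i>0$, then $x_i=\beta_k$ is the $k$th largest zero of its own polynomial, for some $k$. The other polynomial has at most $k-1$ zeros in $[x_i,\infty)$. Thus

$$(2.5)\qquad B_i>0\ \Longrightarrow\ \epsilon_iS_i\ge1.$$

In particular $B_{2n}=0$.

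Choose $\varphi$ with a simple zero at each $x_i$ for which $B_i>0$. Add at most one simple zero in each gap $(x_{i+1},x_i)$, so that $\varphi$ has sign $\epsilon_i$ immediately to the right of every $x_i$. Each term in (2.4) is then positive.

Let $n_i$ be the number of zeros of $\varphi$ in $(x_{i+1},x_i]$. If $\epsilon_{i+1}\ne\epsilon_i$, then $n_i=1$. Otherwise $n_i$ is $2$ or $0$, according as $B_i>0$ or $B_i=0$. By (2.5),

$$n_i\le1+\tfrac12(\epsilon_i+\epsilon_{i+1})\operatorname{sgn}S_i.$$

Summing over $i<2n$,

$$\deg\varphi\le2n-1+\tfrac12\sum_{i=1}^{2n}\epsilon_i(\operatorname{sgn}S_{i-1}+\operatorname{sgn}S_i).$$

The last sum vanishes, because the closed walk $(S_i)$ crosses each edge of $\mathbb Z$ equally often in both directions. So (2.4) applies to $\varphi$, a contradiction. $\square$

**Lemma 2.4.** *If a contact rule $\Gamma$ is admissible, then $\Gamma(e^{tx}V^2)\ge0$ for all $t\ge0$ and $V\in\mathcal V$.*

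*Proof.* Let $\Gamma$ be a rule at $R$. First, every contact rule at $R$ is positive on $V^2$ for $V\in\mathcal V$ near $R$ and not proportional to it. Indeed, for a monic $V=R+\sum e_\xi R_\xi$, (2.3) gives

$$\Gamma(V^2)=\sum_\xi a_\xi e_\xi^2+2\sum_\xi b_\xi e_\xi\Big(1+\sum_{\zeta\ne\xi}\frac{e_\zeta}{\xi-\zeta}\Big).$$

If $V\in\mathcal V$ is close to $R$, then $e_\xi\ge0$ at every pinned zero, and the expressions in parentheses are positive. The neighborhood needed depends only on $R$. Normalize the members of $\mathcal V$ to have norm one, and remove the corresponding open neighborhoods of the two multiples of $R$. A compact set $\mathcal K$ remains.

Fix $\varepsilon>0$ and a number $K$ exceeding all zeros of $R$. Define

$$\Gamma_t(\varphi)=\Gamma(e^{tx}\varphi)+\varepsilon e^{Kt}\sum_\xi\varphi(\xi).$$

Each $\Gamma_t$, $t\ge0$, is a contact rule at $R$, and $\Gamma_0(V^2)>0$ on $\mathcal K$. Suppose there is a first time $t>0$ at which $\Gamma_t(V^2)=0$ for some $V\in\mathcal K$. Then $\Gamma_t$ is admissible.

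No such $V$ has degree less than $M$. For otherwise $(1+\delta x)V\in\mathcal V$ for small $\delta>0$, whence $\Gamma_t(xV^2)\ge0$ and

$$\frac{d}{dt}\Gamma_t(V^2)=\Gamma_t(xV^2)+\varepsilon e^{Kt}\sum_\xi(K-\xi)V(\xi)^2>0.$$

This is impossible at a first zero.

Lemma 2.2 therefore represents $\Gamma_t$ as a contact rule at the monic multiple of $V$, contradicting Lemma 2.3. Hence every $\Gamma_t$ is admissible. Let $\varepsilon\to0$. $\square$

We can now prove the main result.

**Theorem 2.2.** *If $J$ is discrete $\mathrm{DFR}_r$ and $X_1$ is SDFR, then $T$ is $\mathrm{DFR}_r$. If $X_1$ is instead discrete SDFR, then $T$ is discrete $\mathrm{DFR}_r$.*

*Proof.* Again it suffices to treat discrete summands. By approximation we may assume that

$$P(X_1>n)=\sum_{j=0}^m w_jy_j^n,\qquad w_j>0,\quad 1>y_0>\cdots>y_m>0,\quad m\ge1.$$

*Step 1: a spectral formula.* Let $f$ be the p.g.f. of $X_1$. The function $f(1/x)=\sum_j w_j(1-y_j)/(x-y_j)$ decreases between its poles. Therefore

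$$(2.6)\qquad G(x):=\frac1{f(1/x)}=\kappa x-\kappa_0-\sum_{j=1}^m\frac{\sigma_j}{x-\eta_j},$$

where $\kappa,\sigma_j>0$ and $y_0>\eta_1>y_1>\cdots>\eta_m>y_m$. Note that $G(1)=1$, and that $G(x)<0$ for $x\le0$.

The poles $\eta_j$ cut the line into $m+1$ intervals, each of which $G$ maps increasingly onto $\mathbb R$. Denote the solutions of $G(x)=s$ by $\theta_0(s)>\cdots>\theta_m(s)$. Thus $\theta_l(s)>\eta_j$ iff $l<j$. For $s\in[0,1]$ all these solutions lie in $(0,1]$.

Put $W(x)=(G(x)-1)/(x-1)$. For a rational function $g$ whose finite poles are among the $\eta_j$, define

$$(\mathcal Bg)(s)=\sum_{l=0}^m\frac{g(\theta_l(s))}{G'(\theta_l(s))},\qquad \mathcal Ag=\mathcal B(Wg).$$

These operators have three properties.

(a) If the finite poles of $g$ have order at most $k$ and $g=O(x^{k'})$ at infinity, then $\mathcal Bg$ is a polynomial of degree at most $\max(k-2,k')$. Indeed, $\mathcal Bg$ is minus the sum of the residues of $g/(G-s)$ at the $\eta_j$ and at infinity. At those points we may expand $1/(G-s)=\sum_i s^iG^{-i-1}$.

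(b) If $g\ge0$ on $(0,1]$ away from its poles, then $\mathcal Ag\ge0$ on $[0,1]$. This holds because $W(\theta_l(s))\ge0$ there.

(c) If $N_n$ is the number of arrivals up to time $n$, then $\mathcal A(x^n)(s)=Es^{N_n}$. This follows by taking residues in the renewal identity

$$\sum_{n\ge0}x^{-n-1}Es^{N_n}=\frac{1-f(1/x)}{(x-1)(1-sf(1/x))}=\frac{W(x)}{G(x)-s}.$$

*Step 2: the stronger claim.* Let $h$ be any bounded sequence with $(h_{i+j})$ in $\mathrm{TP}_r$. Applying $h[\cdot]$ to polynomials in $s$, define

$$L_{n,k}(g)=h\big[s^k\mathcal A(x^ng)\big].$$

Then

$$(2.7)\qquad L_{n,k}(xg)=L_{n+1,k}(g),\qquad L_{n,k}(Gg)=L_{n,k+1}(g).$$

Take $M=(m+1)d$ and $D=\prod_{j=1}^m(x-\eta_j)^d$. Let $\beta_1=\cdots=\beta_d=\infty$. For $1\le j\le m$ choose

$$\eta_j>\beta_{jd+1}>\cdots>\beta_{jd+d}>\theta_j(1).$$

With $\mathcal V$ defined by these bounds, we claim that

$$(2.8)\qquad L_{n,k}(V^2/D^2)\ge0\qquad(n,k\ge0,\ V\in\mathcal V).$$

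For $n=0$, (a) and (b) show that $\mathcal A(V^2/D^2)$ has degree at most $2d$ and is nonnegative on $[0,1]$. So Lemma 2.1(ii) applies.

Assume (2.8) for all first indices up to $n$, all $k$ and all $h$. Fix $k$ and write $\ell=L_{n,k}$. Adding $\varepsilon/(i+1)$ to $h_i$ adds $\varepsilon\int_0^1s^k\mathcal A(x^ng)\,ds$ to $\ell(g)$. We may therefore assume that $\ell(V^2/D^2)>0$ on $\mathcal V$. By compactness,

$$\mu=\min_{V\in\mathcal V}\frac{\ell(xV^2/D^2)}{\ell(V^2/D^2)}$$

is attained at a monic $R$. We must show that $\mu\ge0$. Suppose that $\mu<0$.

*Step 3: the extremal polynomial.* The functional

$$\Lambda(\varphi)=\ell\big((x-\mu)\varphi/D^2\big)$$

is admissible, and $\Lambda(R^2)=0$.

If $V\in\mathcal V$ has degree less than $M$, then $\ell(xV^2/D^2)\ge0$. For $n\ge1$ this is (2.8) for the index $n-1$ and the polynomial $xV\in\mathcal V$. For $n=0$ it follows from (a), (b) and Lemma 2.1(ii). Hence $\Lambda(V^2)>0$ for such $V$.

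By Lemma 2.2, $\Lambda$ agrees on polynomials of degree at most $2M$ with a contact rule $\Gamma$ at $R$.

*Step 4: an inequality at each pole.* We show that

$$(2.9)\qquad \Lambda\Big(\frac{R^2}{x-\eta_j}\Big)\ge0,\qquad 1\le j\le m.$$

If $R(\eta_j)=0$, the left side is one of the numbers $b_\xi$, and we are done. Assume $R(\eta_j)\ne0$.

By Lemma 2.1(ii), the functional $q\mapsto h[s^k(1-s)q]$ is nonnegative on those polynomials of degree at most $2d-1$ that are nonnegative on $[0,1]$. It is therefore represented by a positive measure on $[0,1]$. Gauss quadrature [7] gives $s_1,\dots,s_d\in[0,1]$ and $\rho_1,\dots,\rho_d\ge0$ such that

$$(2.10)\qquad h[s^k(1-s)q]=\sum_{i=1}^d\rho_iq(s_i)\qquad(\deg q\le2d-1).$$

Keep the zeros of $R$ above $\eta_j$, and replace the others by points determined by this quadrature:

$$V(x)=\prod_{R(\xi)=0,\ \xi>\eta_j}(x-\xi)\ \prod_{l=j}^m\prod_{i=1}^d\big(x-\theta_l(s_i)\big),\qquad g=\frac{V^2}{D^2}.$$

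The first product has at most $jd$ factors, since $\beta_{jd+1}<\eta_j$. Also $\theta_l(s_i)\le\theta_l(1)<\beta_{ld+d}$. It follows that $V\in\mathcal V$ and $V(\eta_j)\ne0$.

By (a), $q=\mathcal B(g/(x-\eta_j))$ has degree at most $2d-1$. In the sum defining $q(s_i)$, the terms with $l\ge j$ vanish and the others are nonnegative. So $q(s_i)\ge0$. Now

$$\frac{1-\eta_j}{x-\eta_j}=1+\frac{1-x}{x-\eta_j},\qquad (1-x)W=1-G,$$

and (2.10) yields

$$(1-\eta_j)\,L_{0,k}\Big(\frac g{x-\eta_j}\Big)=L_{0,k}(g)+h[s^k(1-s)q]\ge0.$$

By (2.7),

$$L_{i+1,k}\Big(\frac g{x-\eta_j}\Big)=L_{i,k}(g)+\eta_jL_{i,k}\Big(\frac g{x-\eta_j}\Big).$$

The induction hypothesis therefore gives $\ell(g/(x-\eta_j))\ge0$. Consequently

$$(2.11)\qquad \Lambda\Big(\frac{V^2}{x-\eta_j}\Big)=\ell(g)+(\eta_j-\mu)\,\ell\Big(\frac g{x-\eta_j}\Big)\ge0.$$

Next, $V^2$ vanishes to second order at every zero of $R$ above $\eta_j$. Only the zeros below $\eta_j$ contribute to the following expressions, and Lemma 2.4 gives

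$$(2.12)\qquad \Gamma\Big(\frac{V^2}{\eta_j-x}\Big)=\int_0^\infty e^{-t\eta_j}\,\Gamma(e^{tx}V^2)\,dt\ge0.$$

Put $\tau=V(\eta_j)^2/R(\eta_j)^2>0$. The functionals $\Lambda$ and $\Gamma$ agree on the polynomial $(V^2-\tau R^2)/(x-\eta_j)$. Also $\Gamma(R^2/(x-\eta_j))=0$. Thus

$$\tau\,\Lambda\Big(\frac{R^2}{x-\eta_j}\Big)=\Lambda\Big(\frac{V^2}{x-\eta_j}\Big)+\Gamma\Big(\frac{V^2}{\eta_j-x}\Big),$$

and (2.9) follows from (2.11) and (2.12).

*Step 5: the contradiction.* Put $g_*=R^2/D^2$. Inequality (2.9) says that

$$\ell\Big(\frac{g_*}{x-\eta_j}\Big)\ge\frac{\ell(g_*)}{\mu-\eta_j}.$$

Also $\ell(xg_*)=\mu\,\ell(g_*)$. Using the induction hypothesis, (2.7) and (2.6), we obtain

$$0\le L_{n,k+1}(g_*)=\ell(Gg_*)\le G(\mu)\,\ell(g_*)<0.$$

This contradiction proves (2.8).

*Step 6: conclusion.* Take $h_k=\bar P_k$. By (c),

$$L_{n,0}(x^i)=E\bar P_{N_{n+i}}=P(T>n+i).$$

Let $\Pi$ be a nonzero polynomial of degree at most $d$ with only real zeros. Then $\Pi\prod_{i>d}(x-\beta_i)\in\mathcal V$. In (2.8), let $\beta_{jd+1},\dots,\beta_{jd+d}$ tend to $\eta_j$ for every $j$. This gives $L_{n,0}(\Pi^2)\ge0$.

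The restriction to real zeros is removed by applying

$$\big((x-a)^2+b^2\big)^2=(x-a)^4+2b^2(x-a)^2+b^4$$

to each irreducible quadratic factor of $\Pi$. Lemma 2.1(i) completes the proof. $\square$

The SDFR assumptions in Theorems 2.1 and 2.2 cannot be weakened if all orders are to be preserved for both discrete and continuous summands. To see this, take $X_1=1$ or $J=1$, respectively.

Nor do the orders collapse. Take $c_k=\sum_{l=1}^ry_l^k$ with distinct $y_l\in(0,1)$, lower $c_0$ slightly, and normalize. All windows of order $r$ remain positive definite, while the zeroth window of order $r+1$ acquires a negative determinant.

Theorem 2.2 also allows the count to be replaced by a continuous lifetime. Recall that a complete Bernstein function has the form $a+bs+\int_{(0,\infty)}s(s+t)^{-1}\nu(dt)$, with $a,b\ge0$ and $\nu$ a positive measure. A Stieltjes function is such a function divided by $s$. A nonzero function is complete Bernstein iff its reciprocal is Stieltjes [10, Theorem 7.3]. The Laplace transforms of SDFR laws are exactly the Stieltjes functions with limit $1$ at zero and $0$ at infinity.

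**Theorem 2.3.** *Let $Z$ be a subordinator whose Laplace exponent $\psi$ is a complete Bernstein function with $\psi(0+)=0$ and $\psi(\infty)=\infty$. If $T_0$ is $\mathrm{DFR}_r$ and independent of $Z$, then $Z(T_0)$ is $\mathrm{DFR}_r$.*

*Proof.* For $\delta>0$, the function $1/(1+\delta\psi)$ is the Laplace transform of an SDFR law. By Lemma 2.1(iii) and Theorem 2.2, the sum of $\lceil T_0/\delta\rceil$ independent variables with this law is $\mathrm{DFR}_r$. Its Laplace transform satisfies

$$E\big(1+\delta\psi(s)\big)^{-\lceil T_0/\delta\rceil}\longrightarrow Ee^{-T_0\psi(s)}=Ee^{-sZ(T_0)}\qquad(\delta\to0).$$

The limit variable is positive because $\psi(\infty)=\infty$. Apply Lemma 2.1(iii) once more. $\square$

This answers the question about the role of the Poisson assumption.

**Theorem 2.4.** *Let $2\le r\le\infty$. For a positive integer valued $J$, the following are equivalent.*

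*(i) The Poisson shock model with count $J$ has a $\mathrm{DFR}_r$ lifetime.*

*(ii) The lifetime (1.2) is $\mathrm{DFR}_r$ for every SDFR interarrival law on $(0,\infty)$.*

*Both hold if $J$ is discrete $\mathrm{DFR}_r$. For $r=\infty$, they hold iff the p.g.f. of $J$ has the form (1.1).*

*Proof.* Exponential laws are SDFR, so (ii) implies (i).

Assume (i), and rescale time so that the intensity is one. The Poisson lifetime $T_0$ then has Laplace transform $\phi(1/(1+s))$. Let $L$ be the Laplace transform of an SDFR law. The function $\psi=1/L-1$ satisfies the hypotheses of Theorem 2.3, and $Z(T_0)$ has Laplace transform

$$\phi\big(1/(1+\psi)\big)=\phi(L).$$

This is the transform of $T$, which proves (ii). The last two assertions follow from Theorem 2.2 and from [9, Theorem 2.3]. $\square$

Does Theorem 2.4 cover counts that Theorem 2.2 does not? It does at every order, by the device of [9] of giving $\boldsymbol Q$ some mass above one.

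**Counterexample.** Let

$$\bar P_k=\tfrac78\big(\tfrac12\big)^k+\tfrac18\big(-\tfrac14\big)^k.$$

This is a tail sequence, since $\bar P_k-\bar P_{k+1}=\frac7{16}(\frac12)^k+\frac5{32}(-\frac14)^k>0$. It is not even discrete DFR, because

$$\bar P_1\bar P_3=\frac{715}{16384}<\frac{841}{16384}=\bar P_2^{\,2}.$$

The Poisson model of intensity $\lambda$ nevertheless has the completely monotone tail $\frac78e^{-\lambda t/2}+\frac18e^{-5\lambda t/4}$. So Theorem 2.4 applies to this count for every $r$.

Finally, the first two theorems have a form that makes no reference to probability.

**Theorem 2.5.** *Let $p(z)=\sum_{n\ge1}p_nz^n$ and $f(z)=\sum_{n\ge1}f_nz^n$ be formal power series, and write $p(f(z))=\sum_{n\ge1}g_nz^n$. Suppose that the Hankel matrices $(p_{i+j+1})_{i,j\ge0}$ and $(f_{i+j+1})_{i,j\ge0}$ are $\mathrm{TP}_r$, and that at least one of the two sequences is a Stieltjes moment sequence. Then $(g_{i+j+1})_{i,j\ge0}$ is $\mathrm{TP}_r$.*

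*Proof.* A given minor depends continuously on finitely many $p_n$ and $f_n$. Adding $\varepsilon/n$ to both sequences, we may assume that their windows of order $r$ are positive definite.

We may also assume that both sequences grow at most geometrically. For the moment sequence, use a Gauss quadrature matching enough initial moments. For the other, take $2r$ consecutive terms beyond those needed. They are moments of an $r$-point measure on $(0,\infty)$, and we continue the sequence by the later moments of that measure. Every window of order $r$ is then either unchanged or a moment matrix. By scaling we may further take $p_1=f_1=1$.

For small $\delta$, the sequences $\delta^nf_{n+1}$ and $\delta^np_{n+1}$ are log-convex and tend to zero. They are therefore the tails of positive integer valued variables $X_1$ and $J$. By Theorem 2.1 or 2.2, $T$ is discrete $\mathrm{DFR}_r$. Its tail satisfies

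$$\sum_{n\ge0}\delta^{-n}P(T>n)z^n=\frac{f(z)}z\sum_{k\ge0}p_{k+1}\Big\{f(z)+\delta\Big(1-\frac{f(z)}z\Big)\Big\}^k.$$

Thus $\delta^{-n}P(T>n)\to g_{n+1}$ as $\delta\to0$. The factors $\delta^{-n}$ do not change the signs of Hankel minors, and the result follows. $\square$

In all of these results one of the two factors is totally positive of infinite order. The proof of Theorem 2.2 uses this through the real poles and positive weights in (2.6). We have not proved that $T$ is $\mathrm{DFR}_r$ when $J$ and $X_1$ are both merely $\mathrm{DFR}_r$.
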